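# Physics from Drifting Video: Identifiability Limits for Second-Order Linear ODEs under Shared Time-Varying Nuisance

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for recovering $z''+\gamma_1z'+\gamma_0z=0$ from video assume that the encoder output depends on the physical state alone. We determine what survives, for noiseless continuous-time clips, when it may also depend on time in an arbitrary smooth way shared by all clips. The damping $\gamma_1$ is then never identifiable. The discriminant $\gamma_1^2/4-\gamma_0$, which fixes the regime and the ringing frequency, can still be recovered from the times at which clips cross. For monotone encoders and pairwise crossing clips, we give a necessary and sufficient condition on these times. For encoders that merely keep the clips distinct, and almost all initial conditions, Laman's count from rigidity theory decides whether the discriminant is essentially free, confined to an infinite discrete set, or unique. In non-oscillatory regimes, and on windows shorter than half a period, the minimal number of generic clips is four for monotone encoders and five otherwise. All of this allows an unknown forcing shared by the clips.

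## 1 Introduction

An encoder-only pipeline maps each video frame to a scalar and fits a differential equation to the result. Wang et al. (2026a) proved that this recovers both coefficients of a damped oscillator when an interval of state values is visited at three distinct velocities. Their structural theorems assume *state consistency*: the latent is a fixed function $f(z)$ of the state.

That assumption is hard to enforce. If the light drifts or the camera moves, a frame carries information about when it was taken, and the latent becomes $f(z,t)$. Two visits to one state at different times then constrain unrelated values of $f$, so the three-velocity argument has nothing to compare. Wang et al. probe this situation with a stress test but give no theorem for it, and they list unknown forcing as future work. We ask:

> *How much of the physical law can be identified without state consistency, and from how many clips?*

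We consider clips that share their nuisance, such as repeated trials under one lighting or camera schedule. The encoder is then constrained only when two clips occupy the same state at the same time. These crossing times behave like the edge directions of a planar framework, which lets us answer the question with rigidity theory.

**Contributions.** We (i) show that damping is lost, and compute exactly how much drift a given damping error requires; (ii) characterize when pairwise crossing clips identify the discriminant under monotone encoders, with no genericity assumption; (iii) prove a trichotomy for arbitrary crossing patterns and generic initial conditions, which gives the minimal numbers of clips; (iv) show that periodic nuisance restores both coefficients from one sufficiently long unforced underdamped clip, for monotone encoders. The main results are (ii) and (iii).

## 2 Related Work

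**Identifiability of physics from video.** Garcia et al. (2025) proposed the decoder-free formulation, and Wang et al. (2026a) gave its identifiability theory for linear second-order laws. Wang et al. (2026b) extend the theory to nonlinear scalar laws, still with a time-independent state map. We keep the linear law and remove that assumption.

**Time-dependent changes of coordinate.** Removing $\gamma_1$ by an exponential gain is the classical Liouville normal form, and Prop. 4.1 is a short consequence of it. In econometrics, Abrevaya (1999) uses rank reversals between individuals to identify regression coefficients under unknown monotone transformations that vary by period. Our crossings play a similar role, without covariates and for finitely many trajectories.

**Rigidity and slopes.** The slopes of the edges of a planar graph drawing are algebraically independent exactly under the count of Laman (1970); see Whiteley (1996) and Martin (2003). We use this as a tool. It describes the crossing times compatible with one given law, whereas we must decide when two laws are compatible with the same times. For this we use Ax's theorem (Ax, 1971). Our four-clip equation is a trigonometric form of the theorems of Ceva and Desargues. For one ordering of the times, uniqueness of its root is closely related to uniqueness of Wald's curvature for a metric quadruple with a collinear triple (Blumenthal, 1953).

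## 3 Problem setting

**ODE model.** We observe $M\ge2$ clips on $I=[0,L]$. Their states $z_1,\dots,z_M$ are distinct solutions of
$$z''+\gamma_1z'+\gamma_0z=g(t),\qquad \gamma=(\gamma_1,\gamma_0)\in\mathbb R^2, \tag{1}$$
where the input $g$ is continuous, unknown and shared.

**Video and encoder.** Clip $m$ has frames $\mathcal X(z_m(t),e(t))$, with a shared exogenous process $e(t)$. A per-frame encoder therefore outputs
$$\hat z_m(t)=f(z_m(t),t),$$
and we assume $f\in C^2(\mathbb R\times I)$. State consistency is the special case $\partial_tf=0$.

**Definition 3.1 (Admissible parameters).** The map $f(u,t)$ is *separating* if the functions $\hat z_1,\dots,\hat z_M$ are pairwise distinct. It is *monotone* if $\partial_uf>0$. A pair $\eta=(\eta_1,\eta_0)$ is *admissible* for one of these classes if some $f$ in the class gives
$$\hat z_m''+\eta_1\hat z_m'+\eta_0\hat z_m=0\quad\text{on } I\text{ for all }m. \tag{2}$$

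Monotone maps are separating. Some non-collapse condition is needed, since $f$ could otherwise ignore the state and output any solution of (2). Sharing is also needed, since a separate map for each clip can fit every $\eta$.

**Definition 3.2 (Crossings).** Clips $i$ and $j$ *cross* at $t\in I$ if $z_i(t)=z_j(t)$. A *triple point* is a time at which three clips have the same state. The *crossing graph* has the clips as vertices and one edge for each pair that crosses.

If rendering is injective in the state, two clips cross exactly when their frames coincide. Crossing times can then be read from the video before any training.

**Remark 3.3 (Scope of the lower bounds).** Our positive results hold for every shared nuisance. The negative results construct a map $f$, and a per-frame encoder can realize it whenever $(u,t)\mapsto\mathcal X(u,e(t))$ is a $C^2$ embedding, however slow the drift. The monotone maps we construct are invertible in $u$. Composing the renderer with the inverse makes the wrong law generate the same pixels, so a time-dependent decoder faces the same ambiguity.

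## 4 Main theoretical results

Write
$$\mu=\gamma_1^2/4-\gamma_0,\qquad \nu=\eta_1^2/4-\eta_0$$
for the true and fitted *discriminants*. An oscillatory system has $\mu=-\omega^2$, where $\omega$ is its ringing frequency. Let $s_\nu$ solve $s''=\nu s$ with $s(0)=0$ and $s'(0)=1$. Its first positive zero is the half-period $R_\nu=\pi/\sqrt{-\nu}$ if $\nu<0$, and we put $R_\nu=\infty$ otherwise.

### 4.1 What drift removes: Damping

The *distortion* of a monotone map is $\sup\partial_uf/\inf\partial_uf$.

**Proposition 4.1 (Only the discriminant can survive).** *For either class, admissibility of $\eta$ depends only on $\nu$. Every $\eta$ with $\nu=\mu$ is realized by a monotone map of distortion $\exp(|\eta_1-\gamma_1|L/2)$. If some two clips cross, no monotone map realizing this $\eta$ has smaller distortion.*

App. B.1 contains the proof. We may thus speak of the sets of admissible discriminants for the two classes,
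$$\{\mu\}\subseteq\mathcal N_{\rm mon}\subseteq\mathcal N_{\rm sep}\subseteq\mathbb R .$$

### 4.2 Monotone encoders: An exact crossing condition

**Theorem 4.2 (Four-clip criterion).** *Suppose every two clips cross. Then $\mathcal N_{\rm mon}=\{\mu\}$ if and only if one of the following holds:*

*(a) some pair crosses more than once;*

*(b) each pair $i,j$ crosses exactly once, at time $t_{ij}$, and for some four distinct clips*
$$t_{ij}+t_{kl}\ne t_{ik}+t_{jl}.$$

*If neither holds, then $\mathcal N_{\rm mon}=(-\pi^2/\ell^2,\infty)$, where $\ell=\max_{i\ne j}\max\{t_{ij},L-t_{ij}\}$.*

App. B.2 contains the proof. When the criterion fails, even the damping regime is undetermined. When it holds, monotone maps of distortion at most $K$ realize exactly the arc
$$\{\eta:\ \nu=\mu,\ |\eta_1-\gamma_1|\le 2\log K/L\}.$$

The proof also gives a recovery rule. Take four clips satisfying (b) with no triple point. Put $(a_1,a_2,a_3)=(t_{14},t_{24},t_{34})$ and $(b_1,b_2,b_3)=(t_{23},t_{13},t_{12})$. Then $\mu$ is the only root in $(-\pi^2/\ell^2,\infty)$ of
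$$s_\nu(b_3-a_1)\,s_\nu(b_1-a_2)\,s_\nu(b_2-a_3)=s_\nu(b_3-a_2)\,s_\nu(b_1-a_3)\,s_\nu(b_2-a_1). \tag{3}$$
The root is simple. For fixed clips, a small error $\varepsilon$ in the six times therefore moves it by $O(\varepsilon)$.

### 4.3 Separating encoders: Laman's count

A trained encoder need not be monotone, and clips need not all cross. Call an edge set *sparse* if each nonempty subset touching $k$ vertices has at most $2k-3$ edges. Let $c$ be the least number of edges whose deletion makes the crossing graph sparse. Define
$$\chi=c+\mathbf 1\{\text{some pair crosses more than once}\}.$$

**Theorem 4.3 (Trichotomy).** *Fix any $\gamma$, $g$, $L$ and $M$. For Lebesgue-almost all initial conditions in $\mathbb R^{2M}$, the following hold.*

1. *If $\chi=0$, then $\mathcal N_{\rm sep}$ is the complement of a locally finite set, and $\mathcal N_{\rm mon}$ contains a neighborhood of $\mu$.*
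2. *If $\chi=1$, then $\mathcal N_{\rm sep}$ is infinite and locally finite, and $\mathcal N_{\rm mon}$ is finite.*
3. *If $\chi\ge2$, then $\mathcal N_{\rm sep}=\mathcal N_{\rm mon}=\{\mu\}$.*

App. B.3 contains the proof. The encoder can absorb a sparse set of crossings. One surplus constraint makes the discriminant locally unique but leaves infinitely many aliases, and a second removes them all.

**Corollary 4.4 (Minimal numbers of clips).** *The least $M$ for which a positive-measure set of initial conditions identifies $\mu$ is:*

| Window | Monotone | Separating |
|---|:-:|:-:|
| $L<R_\mu$ (every critical or overdamped case, and short oscillatory clips) | 4 | 5 |
| $L>R_\mu$ (more than half a period) | 2 | 4 |

App. B.4 contains the proof. The first row holds for arbitrarily short windows.

### 4.4 Periodic nuisance restores damping

The gain behind Prop. 4.1 is exponential in time. Flicker and periodic camera shake cannot imitate it.

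**Proposition 4.5 (One clip under periodic nuisance).** *Let $g=0$, $\gamma_1>0$ and $\mu<0$. Observe one nonzero solution $z$ through a monotone map $f$ that is $T$-periodic in time, with $L\ge2T+2R_\mu$. If the latent satisfies (2), then $\eta=\gamma$.*

App. B.5 contains the proof.

## 5 Examples

These are exact calculations; we report no experiments.

**Both sides of the criterion.** Take $\gamma=(4,4)$, $g=0$ and $L=6$. Let the clips be $e^{-2t}$ times
$$0,\qquad t-1,\qquad 2(t-2),\qquad \lambda(t-3).$$
For $\lambda=4$, we have $t_{12}+t_{34}=5$ and $t_{13}+t_{24}=17/3$, so every monotone fit reports critical damping. For $\lambda=3$, we have $t_{ij}=i+j-2$, and $\mathcal N_{\rm mon}=(-\pi^2/25,\infty)$.

**Slope coverage does not help.** The successful three-clip experiments of Wang et al. (2026a) launch all clips from one position. In a non-oscillatory regime, such clips cross only at $t=0$. Theorem 4.2 gives $\mathcal N_{\rm mon}=(-\pi^2/L^2,\infty)$ for any number of them.

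**A small drift erases damping.** For $\gamma=(0.08,4.0016)$ and $L=1.5\pi$, a gain change of about 21% makes the latent exactly undamped, with $\eta=(0,4)$. This is consistent with the strongest lighting perturbation in their stress test, where $\hat\gamma_1$ falls to $0.039$ while $\hat\gamma_0$ stays near $4$.

## 6 Conclusion

Under shared time-varying nuisance, the discriminant is the most that video can identify about a second-order linear law. Crossing times decide whether it is identified: exactly for monotone encoders and pairwise crossing clips, and generically for separating encoders and any crossing pattern.

Our analysis is scalar and noiseless. For monotone encoders with $c=1$, no repeated crossing and no four pairwise crossing clips, we prove generic finiteness but leave uniqueness open. Higher-order laws and statistical rates are further directions.

## Appendix A: Normal form and interpolation

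**Normal form.** Fix a solution $z_*$ of (1), and put
$$y_m=e^{\gamma_1t/2}(z_m-z_*),\qquad w_m=e^{\eta_1t/2}\hat z_m .$$
Equations (1) and (2) become
$$y_m''=\mu y_m,\qquad w_m''=\nu w_m,\qquad w_m(t)=\tilde f(y_m(t),t), \tag{4}$$
where $\tilde f(u,t)=e^{\eta_1t/2}f(z_*(t)+e^{-\gamma_1t/2}u,t)$. The correspondence $f\leftrightarrow\tilde f$ is a bijection preserving smoothness, separation and monotonicity.

A nonzero solution of $w''=\nu w$ vanishing at $a$ is a multiple of $s_\nu(t-a)$. Its zeros are simple and spaced $R_\nu$ apart. With $\mathbf v_\nu=(s_\nu',s_\nu)$, we have $\det(\mathbf v_\nu(a),\mathbf v_\nu(b))=s_\nu(b-a)$. For times $\sigma_1,\dots,\sigma_4$ and $s_{ij}=s_\nu(\sigma_j-\sigma_i)$, the Plücker relation gives
$$s_{13}s_{24}=s_{12}s_{34}+s_{14}s_{23}. \tag{5}$$

**Lemma A.1 (Interpolation).** *Suppose there is no triple point. Let $w_1,\dots,w_M$ be distinct solutions of $w''=\nu w$ such that $w_i(t)=w_j(t)$ whenever clips $i,j$ cross at $t$. Then $\nu\in\mathcal N_{\rm sep}$. If also $\operatorname{sgn}(w_i-w_j)=\operatorname{sgn}(y_i-y_j)$ on $I$ for all $i,j$, then $\nu\in\mathcal N_{\rm mon}$.*

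*Proof.* Fix $t_0\in I$, and let $u_1<u_2<\cdots$ be the values of the $y_m(t_0)$. If $u_k$ is taken by clip $i$ alone, put $\varphi_k(u,t)=w_i(t)+u-y_i(t)$. If it is taken by clips $i$ and $j$, put
$$\varphi_k(u,t)=w_i(t)+\frac{w_j(t)-w_i(t)}{y_j(t)-y_i(t)}\,(u-y_i(t)).$$
The quotient is analytic near $t_0$, since the zero of its denominator is simple.

Choose a smooth $\psi$ that agrees with $\varphi_k(\cdot,t_0)$ near each $u_k$. Under the sign hypothesis the prescribed values increase and the prescribed slopes are positive. We can then take $\psi'>0$, with $\psi'=1$ outside a compact set.

Let $b_k$ be bump functions with disjoint supports, equal to $1$ near $u_k$. For $t$ near $t_0$, the map
$$\psi(u)+\sum_kb_k(u)\big(\varphi_k(u,t)-\varphi_k(u,t_0)\big)$$
sends each $y_m(t)$ to $w_m(t)$, and it is monotone under the sign hypothesis. Both properties survive convex combinations, so a partition of unity in $t$ gives $\tilde f$. ∎

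## Appendix B: Proofs

### B.1 Proof of Proposition 4.1

The first claim follows from (4). Now let $\nu=\mu$ and $\delta=(\gamma_1-\eta_1)/2$. The choice $\tilde f(u,t)=u$ gives $f(u,t)=e^{\delta t}(u-z_*(t))$, whose distortion is $e^{|\delta|L}$.

Let $f$ be any monotone map realizing $\eta$, and let clips $i,j$ cross. Then $w_i-w_j$ and $y_i-y_j$ solve the same equation and share a zero. Hence
$$\hat z_i-\hat z_j=\lambda_{ij}\,e^{\delta t}(z_i-z_j),\qquad\lambda_{ij}>0. \tag{6}$$
By the mean value theorem, $\lambda_{ij}e^{\delta t}$ is a value of $\partial_uf$ for all but finitely many $t\in I$. The distortion is therefore at least $e^{|\delta|L}$. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.1 (Comparison of triple products).** *Let $A_1\ge A_2\ge A_3>0$ and $B_1\ge B_2\ge B_3>0$ be different triples. Suppose that the first nonzero difference $A_j-B_j$ is positive and that $\sum A_j\ge\sum B_j$. If the differences have signs $(+,-,+)$, suppose further that $\sum A_j=\sum B_j$ or $2A_3\le A_1$. Then*
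$$H(\nu)=\sum_j\log\frac{s_\nu(A_j)}{s_\nu(B_j)}$$
*has at most one zero on the interval $\{\nu:R_\nu>A_1\}$, and such a zero is simple.*

*Proof.* It suffices to show $H'>0$ at every zero. On $(0,R_\nu)$ put $s=s_\nu$, $h=s'/s$, $k=\partial_\nu h$ and $W(r)=\int_0^rs^2$. The identities $s'^2-\nu s^2=1$ and $(s\,\partial_\nu s'-s'\partial_\nu s)'=s^2$ give
$$h'=-1/s^2,\qquad k=W/s^2>0 .$$
The function $s^2k'=s^2-2hW$ tends to $0$ at $0$ and has derivative $2k>0$. Thus $k$ increases strictly with $r$. Moreover $dk/dh=-s^2k'$ decreases with $r$, as does $h$. So $k$ is a decreasing, strictly convex function of $h$.

Let $F(r)=\#\{j:A_j>r\}-\#\{j:B_j>r\}$ for $r>0$. Then
$$\int F\ge0,\qquad H=\int Fh,\qquad H'=\int Fk .$$
Unless the signs are $(+,-,+)$, there is $r_*\in(0,A_1]$ with $F\le0$ below $r_*$ and $F\ge0$ above it. In that case
$$H'=\int F\,(k-k(r_*))+k(r_*)\int F>0 .$$

If the signs are $(+,-,+)$, then $F\le0$ on $(A_3,B_1)$ and $F\ge0$ elsewhere. Choose $\lambda_0$ and $\lambda_1>0$ so that $k-\lambda_0+\lambda_1h$ vanishes at $A_3$ and $B_1$. By strict convexity, this function is negative between these points and positive outside. At a zero of $H$, integrating it against $F$ gives $H'>\lambda_0\int F$. If $\int F=0$, we are done. Otherwise $A_3<R_\nu/2$, so $h(A_3)>0$ and $\lambda_0=k(A_3)+\lambda_1h(A_3)>0$. ∎

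*Proof of the theorem.*

**Step 1 (zeros are preserved).** Let $\nu\in\mathcal N_{\rm mon}$. Then $w_i-w_j$ and $y_i-y_j$ have the same zeros on $I$. Under (a), two consecutive zeros give $R_\nu=R_\mu<\infty$, so $\nu=\mu$.

Assume from now on that each pair crosses once. Then $w_i-w_j$ is a nonzero multiple of $s_\nu(t-t_{ij})$ with no other zero in $I$. Hence $R_\nu>\ell$, that is, $\nu>-\pi^2/\ell^2$. This also holds for $\mu$. In particular, $s_\nu(x)$ has the sign of $x$ whenever $x$ is a difference of crossing times.

In Steps 2–4, let clips $1,\dots,4$ satisfy (b).

**Step 2 (a triple point).** Suppose clips $1,2,3$ meet at $t_0$. By (b), clip $4$ does not meet them there, so $t_0$ and $t_i:=t_{i4}$, $i=1,2,3$, are four distinct times. Write
$$w_i-w_1=\lambda_is_\nu(t-t_0)\quad(i=2,3),\qquad w_4-w_1=\lambda_4s_\nu(t-t_1).$$
Evaluating at $t_2$ and $t_3$ gives
$$\frac{\lambda_3}{\lambda_2}=\frac{s_\nu(t_3-t_1)\,s_\nu(t_2-t_0)}{s_\nu(t_2-t_1)\,s_\nu(t_3-t_0)} .$$
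By the chain rule, the left side equals $(y_3'-y_1')(t_0)/(y_2'-y_1')(t_0)$. So the right side takes the same value at $\nu$ and at $\mu$.

Sort the four times as $\sigma_1<\dots<\sigma_4$. By (5), the quantity $\log(s_{14}s_{23}/(s_{13}s_{24}))$ also agrees at $\nu$ and $\mu$. With $k$ as in Lemma B.1, its derivative in $\nu$ is
$$\int_{\sigma_3}^{\sigma_4}\big(k(t-\sigma_1)-k(t-\sigma_2)\big)\,dt>0 .$$
Hence $\nu=\mu$.

**Step 3 (the product identity).** Suppose the four clips have no triple point. With $a_i,b_i$ as in (3), write $w_i-w_4=\lambda_is_\nu(t-a_i)$. For $\{i,j,l\}=\{1,2,3\}$, the crossing of $i$ and $j$ gives
$$\lambda_is_\nu(b_l-a_i)=\lambda_js_\nu(b_l-a_j).$$
Multiplying the three cyclic instances proves (3), both for $\nu$ and for $\mu$.

Using another clip in the role of clip $4$ exchanges $a_i$ and $b_i$ for two indices, and any two can occur. Exchanging all three leaves (3) unchanged. We may therefore assume $a_i\le b_i$ for every $i$. Equation (3) is also invariant under permuting the indices and reversing time.

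The three intervals $[a_i,b_i]$ share no endpoints, because there is no triple point. A factor $s_\nu(b_i-a_j)$ is negative exactly when interval $i$ lies to the left of interval $j$. Comparing signs in (3), the number of disjoint pairs of intervals is $0$ or $2$.

**Step 4 (the root is unique).** Let $A$ and $B$ be the sorted absolute values of the arguments on the left and right of (3). If there are two disjoint pairs, we may assume that the third interval lies to the right of the other two, which intersect. This leaves three cases.

*No disjoint pair.* All six arguments are positive, and $\sum A_j=\sum B_j$. Suppose $A=B$. Since endpoints are not shared, this forces $b_3-a_1=b_1-a_3$ and $b_1-a_2=b_2-a_1$. The three sums $a_i+b_i$ are then equal, contrary to (b). So $A\neq B$, and Lemma B.1 applies after exchanging $A$ and $B$ if necessary.

*Nested: $a_1<a_2\le b_2<b_1<a_3\le b_3$.* Here $A_1=b_3-a_1>B_1$, and $\sum A_j-\sum B_j=2(b_1-b_2)>0$. If the signs are $(+,-,+)$, then
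$$a_3-b_1<a_3-b_2\le A_2<B_2 .$$
So $B_3=a_3-b_1$, and consequently $b_2-a_1\ge B_2>A_3$. Adding $a_3-b_2\ge A_3$ gives $2A_3<a_3-a_1\le A_1$. Lemma B.1 applies again.

*Interlaced: $a_1<a_2<b_1<b_2<a_3\le b_3$.* Identity (5), applied to $(a_1,a_2,b_1,b_3)$ and to $(a_1,b_1,b_2,a_3)$, gives
$$s_\nu(b_3-a_1)s_\nu(b_1-a_2)<s_\nu(b_1-a_1)s_\nu(b_3-a_2),$$
$$s_\nu(b_1-a_1)s_\nu(a_3-b_2)<s_\nu(b_2-a_1)s_\nu(a_3-b_1).$$
Their product contradicts (3), so this case does not occur.

Thus (b) implies $\nu=\mu$. By (5), exchanging one $a_i$ with $b_i$ leaves the difference of the two sides of (3) unchanged. The root is therefore unique and simple in the original labeling as well.

**Step 5 (aliases when the criterion fails).** Suppose (a) and (b) fail, and take any $\nu$ with $R_\nu>\ell$. If all $t_{ij}$ equal one time $t_0$, then
$$\tilde f(u,t)=(u-y_1(t))\,\frac{s_\nu(t-t_0)}{s_\mu(t-t_0)}$$
is monotone and realizes $\nu$.

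Otherwise $M\ge3$. Since (b) fails, $\tau_i=(t_{ij}+t_{ik}-t_{jk})/2$ does not depend on $j,k$, and $t_{ij}=\tau_i+\tau_j$. If $\tau_i=\tau_j$, then every other clip $l$ meets $i$ and $j$ at the same time. That time must be $t_{ij}$, so all the $\tau_l$ would be equal. Hence the $\tau_i$ are distinct and there is no triple point.

The functions $w_m^\nu(t)=\int_{t-2\tau_1}^{t-2\tau_m}s_\nu$ solve $w''=\nu w$, and
$$w_i^\nu-w_j^\nu=2\,s_\nu(\tau_j-\tau_i)\,s_\nu(t-t_{ij}).$$
Since $|\tau_j-\tau_i|=|t_{jk}-t_{ik}|\le\ell$, the sign of this difference on $I$ is the same for $\nu$ and $\mu$.

For $m\ge2$ we have $y_m-y_1=\lambda_mw_m^\mu$, because both sides vanish at $t_{1m}$. Evaluating at $t_{mm'}$ shows that all $\lambda_m$ equal one $\lambda\ne0$. Lemma A.1, applied to the functions $\lambda w_m^\nu$, gives $\nu\in\mathcal N_{\rm mon}$. ∎

### B.3 Proof of Theorem 4.3

For a graph with edge set $E$, $|E|=n$, let $S\subseteq\mathbb C^E$ be the Zariski closure of the set of vectors
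$$X_{ij}=-\frac{\beta_i-\beta_j}{\alpha_i-\alpha_j},\qquad(\alpha,\beta)\in\mathbb C^{2M}. \tag{7}$$
We use three published results.

- **(F1)** A subfamily of the functions (7) is algebraically independent if and only if its edge set is sparse (Martin, 2003, Thm. 4.5). Hence $\dim S=n-c$.
- **(F2)** For each minimal non-sparse $C\subseteq E$, some nonzero polynomial $P_C$ in $(X_e)_{e\in C}$, of degree at most one in each variable, vanishes on $S$ (Martin, 2003, Thm. 5.4).
- **(F3)** If holomorphic germs $u_1,\dots,u_k$ in $p\in\mathbb C^N$ are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(u,\exp u)\ge k+\operatorname{rank}(\partial u/\partial p)$ (Ax, 1971).

In (F3), adjoining $N-\operatorname{rank}(\partial u/\partial p)$ coordinates whose differentials complement those of $u$ raises the transcendence degree by that number. So, with $\mathbb K=\mathbb C(p)$,
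$$\operatorname{trdeg}_{\mathbb K}\mathbb K(u,\exp u)\ge k. \tag{8}$$

**Step 1 (crossing times as slopes).** Write $y_m=p_m\cdot\mathbf v_\mu$. The vector $p\in\mathbb R^{2M}$ is an invertible affine function of the initial conditions. Discard the closed null set where two $p_m$ coincide, three are collinear, or a pair crosses at $0$ or $L$. No triple points remain.

Cover the rest by countably many balls on which each pair has a constant number of crossings, at times analytic in $p$. Fix one such ball. Let $E$ be its crossing graph and $\mathbf t=(t_e)_{e\in E}$ the first crossing times. When $c\ge1$, fix $C$ as in (F2).

Write solutions of $w''=\nu w$ as $\alpha\exp(\sqrt\nu t)+\beta\exp(-\sqrt\nu t)$, or as $\alpha t+\beta$ if $\nu=0$. Put
$$X^\nu=\big(\exp(2\sqrt\nu\,t_e)\big)_{e\in E}\quad(\nu\ne0),\qquad X^0=\mathbf t .$$
If distinct solutions $w_i,w_j$ agree at $t_{ij}$, then $\alpha_i\ne\alpha_j$ and $X_{ij}^\nu$ is given by (7). Therefore
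$$\nu\in\mathcal N_{\rm sep}\ \Longrightarrow\ X^\nu\in S. \tag{9}$$

For $\nu=\mu$, the coefficients $(\alpha,\beta)$ of the $y_m$ are complex linear coordinates for $p$. By (7), the operator $\partial_{\alpha_i}\partial_{\alpha_j}$ annihilates every $t_e$ except $t_{ij}$, which it does not annihilate. Thus

$$\text{the functions } t_e \text{ are } \mathbb C\text{-linearly independent modulo constants.} \tag{10}$$

Consequently, for almost every $p$ the numbers $t_e$ are $\mathbb Q$-linearly independent, and they remain so together with $R_\mu$ when $\mu<0$. By (F1) and the Jacobian criterion, $\partial\mathbf t/\partial p$ has rank $n-c$ almost everywhere. In Steps 2 and 3 we take $p$ with these properties.

**Step 2 ($\chi=0$).** Let $J(\nu)$ be the matrix of the linear map
$$q\mapsto\big((q_i-q_j)\cdot\mathbf v_\nu(t_{ij})\big)_{ij\in E}.$$
By implicit differentiation, $J(\mu)$ equals $\partial\mathbf t/\partial p$ up to nonzero row factors. So it has full row rank. Define
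$$q(\nu)=\det(JJ^\top)\,p-J^\top\operatorname{adj}(JJ^\top)\,Jp ,$$
or $q(\nu)=p$ if $E$ is empty. This vector is analytic on $\mathbb R$ and satisfies $J(\nu)q(\nu)=0$. At $\nu=\mu$ it is a positive multiple of $p$.

The solutions $w_m=q_m(\nu)\cdot\mathbf v_\nu$ are therefore distinct outside a locally finite set of $\nu$, and they agree at all crossings. For $\nu$ near $\mu$, each $w_i-w_j$ is $C^1$-close to a positive multiple of $y_i-y_j$ and vanishes at its simple zero, if there is one. So the signs agree. Lemma A.1 gives both claims.

**Step 3 ($\chi=1$).** For $q\in\mathbb R^{2M}$, let $\phi_{ij}(q)$ be the angle of a normal to $q_i-q_j$. By (F1), $\phi=(\phi_e)_{e\in E}$ has generic rank $n-c$. It therefore maps some open set of configurations of distinct points onto a submanifold $\Sigma\subset\mathbb R^E$ of codimension $c$. If $\Omega>0$ satisfies
$$\Omega\,\mathbf t\in\Sigma+\pi\mathbb Z^E, \tag{11}$$
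then there are distinct solutions $w_m=q_m\cdot(\cos\Omega t,\sin\Omega t)$ agreeing at all the first crossings.

*Case $c=0$ with a repeated crossing.* Here $\mu=-\omega^2$. Some latent difference is nonzero and has two zeros $\pi/\omega$ apart, so
$$\mathcal N_{\rm sep}\subseteq\{k^2\mu:k=1,2,\dots\}. \tag{12}$$
The set $\Sigma$ is open. By Kronecker's theorem, (11) holds with $\Omega=k\omega$ for infinitely many $k$. Later crossings differ from the first by multiples of $\pi/\omega$, so they are respected too. Lemma A.1 shows that $\mathcal N_{\rm sep}$ is infinite. Theorem 4.2, applied to the pair that crosses twice, gives $\mathcal N_{\rm mon}=\{\mu\}$.

*Case $c=1$ without repeated crossings.* The function $\Phi(\kappa)=P_C(\exp(2\kappa\mathbf t))$ is an exponential sum with distinct real exponents. It is entire and not identically zero, and it has no large positive zeros. By (9), $\Phi(\sqrt\nu)=0$ for each nonzero admissible $\nu$. Thus $\mathcal N_{\rm sep}$ is locally finite and bounded above. Theorem 4.2, applied to one crossing pair, bounds $\mathcal N_{\rm mon}$ below, so $\mathcal N_{\rm mon}$ is finite.

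To produce aliases, note that $P_C(\exp(2\mathrm i\phi))=0$ on $\Sigma$, by the computation in Step 1 with $\nu=-1$. If $\mathbf t$ were tangent to $\Sigma$ everywhere, $\Sigma$ would contain a segment $\phi+\sigma\mathbf t$. This is impossible, because $\sigma\mapsto P_C(\exp(2\mathrm i(\phi+\sigma\mathbf t)))$ is a nonzero exponential sum.

So $\mathbf t$ is transverse to the hypersurface $\Sigma$ somewhere, and $\Sigma+(-1,1)\mathbf t$ has interior points. By Kronecker's theorem, $\Omega\mathbf t$ enters this set modulo $\pi\mathbb Z^E$ for arbitrarily large $\Omega$. Hence (11) has arbitrarily large solutions, and Lemma A.1 puts each $-\Omega^2$ in $\mathcal N_{\rm sep}$.

**Step 4 (no alias has a constant ratio).** Let $\mu\ne0$, $c\ge1$ and $\theta=2\sqrt\mu\,\mathbf t$. We claim that, as a function of $p$,
$$P_C(\exp\rho\theta)\not\equiv0\qquad\text{for each }\rho\in\mathbb C\setminus\{0,1,-1\}. \tag{13}$$

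Suppose otherwise. Pick $e=ij$ on which $P_C$ depends, and write $P_C=UX_e+V$, where $U\ne0$ and $V$ involve only the other variables. Let $\theta'$ collect the coordinates in $C\setminus\{e\}$. That edge set is sparse, so $\theta'$ is a submersion at generic complex points. Hence $\exp\theta'$ and $\exp\rho\theta'$ are each algebraically independent families. With $Q=-V/U$, we obtain
$$\exp\theta_e=Q(\exp\theta'),\qquad\exp\rho\theta_e=Q(\exp\rho\theta').$$

Continue the second identity analytically in the complement of the hyperplanes $\alpha_k=\alpha_l$ and $\beta_k=\beta_l$, $kl\in C$. Use a loop that winds once around $\beta_i=\beta_j$ and around none of the others. By (7), this adds $2\pi\mathrm i$ to $\theta_e$ and fixes $\theta'$. Hence $\rho$ is an integer, with $|\rho|\ge2$.

It follows that $Q(Y^\rho)=Q(Y)^\rho$ identically, with coordinatewise powers on the left. The map $Y\mapsto Y^\rho$ is an unramified covering of the complex torus. It preserves the largest order of a zero or pole of $Q$ along a hypersurface of the torus. The right side multiplies that order by $|\rho|$. So $Q$ has no zeros or poles on the torus and is a constant times a Laurent monomial. Then $\theta_e$ is an integer combination of $\theta'$ plus a constant, contradicting (10). This proves (13).

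If $c\ge1$ and some pair crosses twice, then (12) still holds. By (9) and (13), each $k\ge2$ is admissible only on a null set of $p$. This proves part 3 in that case.

**Step 5 ($c\ge2$).** Suppose that the set of $p$ with an admissible $\nu\ne\mu$ is not null.

If $\mu\ne0$, then $\exp\theta_e\in\mathbb K$ by (7). So (8) and (10) make the $t_e$ algebraically independent. In particular, $\mathbf t\in S$ only on a null set. For every $\mu$, we may thus disregard the alias $\nu=0$.

The real-analytic set $\{(p,\nu):\nu\ne0,\ \nu\ne\mu,\ X^\nu(p)\in S\}$ is a countable union of analytic manifolds, and its projection to $p$ is not null. By Sard's theorem, the projection is a submersion at some point of one of them. We obtain, on a smaller ball, an analytic function $\nu(p)\notin\{0,\mu\}$ with $X^{\nu(p)}(p)\in S$. Put $u=2\sqrt{\nu(p)}\,\mathbf t$. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\exp u)\le\dim S=n-c .$$

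Let $\theta$ be as in Step 4 if $\mu\ne0$, and the empty family if $\mu=0$. In both cases the field $\mathbb F=\mathbb K(\theta)$ contains $\mathbf t$ and $\exp\theta$. Let $d$ be the dimension of the space of $\mathbb Q$-linear relations, modulo constants, among $(\theta,u)$. Applying (8) to a maximal independent subfamily gives
$$n-d\ \le\ \operatorname{trdeg}_{\mathbb F}\mathbb F(u,\exp u)\ \le\ \operatorname{trdeg}_{\mathbb F}\mathbb F(\sqrt\nu)+n-c. \tag{14}$$
Hence $d\ge c-1\ge1$.

A nontrivial relation has the form
$$\sqrt\nu\,\Lambda(\mathbf t)=N(\mathbf t),$$
where $\Lambda$ is a rational linear form and $N$ is affine. When $\mu=0$, $N$ is constant. By (10), $\Lambda\ne0$ and $\Lambda(\mathbf t)\not\equiv0$. So $\sqrt\nu\in\mathbb F$, and (14) improves to $d\ge c\ge2$.

Take two independent relations. Their forms $\Lambda_1,\Lambda_2$ are independent, again by (10), and
$$N_1(\mathbf t)\Lambda_2(\mathbf t)=N_2(\mathbf t)\Lambda_1(\mathbf t).$$
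If $\mu=0$, then $N_1,N_2$ are nonzero constants, and this contradicts (10). If $\mu\ne0$, algebraic independence of $\mathbf t$ makes it an identity of polynomials. Then $\Lambda_1$ divides $N_1$, so $\nu$ is constant. This contradicts (13) with $\rho=\sqrt\nu/\sqrt\mu$. ∎

### B.4 Proof of Corollary 4.4

A graph on at most three vertices has $c=0$, and one on four vertices has $c\le1$. If $L<R_\mu$, no pair crosses twice. A single clip can be fitted to every $\eta$. Together with parts 1 and 2 of Theorem 4.3, these facts give the lower bounds.

For the upper bounds, start from $y_m=m\,s_\mu(t-t_0)$ with $t_0\in(0,L)$. If $L>R_\mu$, choose $t_0$ so that also $t_0+R_\mu<L$. Simple zeros persist under perturbation, so on an open set of initial conditions all pairs cross. They cross twice when $L>R_\mu$.

The complete graphs $K_4$ and $K_5$ have $c=1$ and $c=3$, so part 3 of Theorem 4.3 gives the separating column. Theorem 4.2 gives the monotone column, since for four clips with single crossings, (b) holds almost everywhere by (10). ∎

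### B.5 Proof of Proposition 4.5

On $[0,L-2T]$, the three shifts $z_m(t)=z(t+mT)$, $m=0,1,2$, share the map $f$. They are distinct because $z$ decays. The window has length at least $2R_\mu$, so every pair crosses twice, and Theorem 4.2 gives $\nu=\mu$.

Thus (6) holds for each pair, and it extends to all $t$ by analyticity. Shifting time by $T$ gives $\lambda_{12}=\lambda_{01}e^{\delta T}$.

If $z_0-z_1$ and $z_1-z_2$ are linearly independent, adding their instances of (6) gives $\lambda_{01}=\lambda_{02}=\lambda_{12}$. Otherwise all three shifts meet at some time $t_0$. Differentiating (6) there gives
$$\lambda_{01}e^{\delta t_0}=\partial_uf(z_0(t_0),t_0)=\lambda_{12}e^{\delta t_0}.$$
In both cases $\delta=0$, so $\eta_1=\gamma_1$. With $\nu=\mu$, this gives $\eta=\gamma$. ∎
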